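# Algorithmic Stability and the Hardest Tasks of an Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maurer's theorem on stable meta-algorithms bounds the average risk over future tasks. Under the same hypotheses we bound the average risk over the hardest fraction $\alpha$ of future tasks, for all $\alpha$ simultaneously. Existing inequalities lead to a stability term proportional to $1/\alpha$. We show that this term need not depend on $\alpha$ if the level is fixed in advance, and that it grows at most like $\ln\ln(1/\alpha)$ otherwise. The sampling term pays nothing for uniformity in $\alpha$. Every term of the bound, including the iterated logarithm, is optimal up to a universal constant.

## 1 Introduction

Experience with earlier tasks can help a learner on average while harming it on a minority of new tasks. We study whether such a minority can be detected from the training data, assuming only that the learner is stable.

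**Meta-Learning.** In Baxter's model [2] a task is a distribution $D$ of data, and an environment $\mathcal E$ is a distribution of tasks. Drawing $D\sim\mathcal E$ and then $S\sim D^m$ produces a sample whose law is denoted by $\mathbf D_{\mathcal E}$. A meta-algorithm $\mathbf A$ receives $n$ independent such samples, $\mathbf S=(S_1,\dots,S_n)$, and returns a learning algorithm $\mathbf A(\mathbf S)$. For a loss $l$ with values in $[0,M]$, the risk of an algorithm $A$ on the task $D$ is
$$r(A,D)=E_{S\sim D^m}E_{z\sim D}\,[l(A(S),z)].$$
Its mean over $D\sim\mathcal E$ is the transfer risk $\mathbf R(A,\mathcal E)$. We write $l_{emp}(A,S)$ for the average loss of $A(S)$ on $S$.

**Bounds on the transfer risk.** Let the superscript $\setminus i$ denote deletion of the $i$-th entry. Maurer [1] assumes that, for all arguments,
$$|l_{emp}(\mathbf A(\mathbf S),S)-l_{emp}(\mathbf A(\mathbf S^{\setminus i}),S)|\le\beta', \tag{1}$$
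$$|l(\mathbf A(\mathbf S)(S),z)-l(\mathbf A(\mathbf S)(S^{\setminus i}),z)|\le\beta. \tag{2}$$
His Theorem 1 gives, with probability at least $1-\delta$,
$$\mathbf R(\mathbf A(\mathbf S),\mathcal E)\le\frac1n\sum_{i=1}^n l_{emp}(\mathbf A(\mathbf S),S_i)+2\beta'+(4n\beta'+M)\sqrt{\frac{\ln(1/\delta)}{2n}}+2\beta .$$
The proof uses an inequality of Bousquet and Elisseeff [3], which has since been sharpened in [4], in [5], and by Nguyen-Cung and Nguyen [6]. With the last of these, the error terms reduce to
$$O\Big(\beta'\ln(e/\delta)+M\sqrt{\ln(e/\delta)/n}\Big)+2\beta. \tag{3}$$
The inequality of [6] has optimal order ([7], [8]). We therefore ask what the same hypotheses imply beyond the mean.

**Results.** For a distribution $\mu$ on $[0,M]$, let $T_\alpha(\mu)$ be the mean of its upper $\alpha$-fraction, also called the conditional value at risk. The *tail transfer risk* $\mathbf R_\alpha(A,\mathcal E)$ is $T_\alpha$ of the law of $r(A,D)$ under $D\sim\mathcal E$. In particular $\mathbf R_1=\mathbf R$. Let $F_{\mathbf S}$ be the empirical distribution of the $n$ training errors $l_{emp}(\mathbf A(\mathbf S),S_i)$. Then $T_{k/n}(F_{\mathbf S})$ is the average of the $k$ largest of them.

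**Theorem 1** *There is a universal constant $K$ with the following property. Let $\mathbf A$ satisfy (1) and (2), with $0<\beta'\le M$. Fix $\delta\in(0,1)$ and a reference level $\alpha_0\in(0,1]$, and put*
$$L(\alpha)=\min\Big\{\ln\Big(1+\Big|\ln\frac{\alpha}{\alpha_0}\Big|\Big),\ \ln\frac M{\beta'}\Big\},$$
$$\epsilon(\alpha)=\beta'\Big(\ln\frac e\delta+L(\alpha)\Big)+M\sqrt{\frac{\ln(e/\delta)}{\alpha n}} .$$
*Then, in any environment $\mathcal E$, with probability at least $1-\delta$ in $\mathbf S$,*
$$\mathbf R_\alpha(\mathbf A(\mathbf S),\mathcal E)\le T_\alpha(F_{\mathbf S})+K\epsilon(\alpha)+2\beta\qquad\text{for all }\alpha\in(0,1]. \tag{4}$$

The single case $\alpha=\alpha_0=1$ is (3). At $\alpha=\alpha_0$ both stability terms are the same as for the mean, however small the level is. With $\alpha_0=1$ we have $L(\alpha)\le\ln\ln(e/\alpha)$. The bound is optimal in the following sense.

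**Theorem 2** *There is a universal constant $c>0$ with the following property. Let $n,m\ge1$, $0<\beta'\le M$, $0\le\beta\le M$, $0<\delta\le e^{-27}$, $\alpha\in(0,1]$ and $\alpha_0=1$. There are a learning problem, an environment and a meta-algorithm satisfying (1) and (2) such that, with probability at least $\delta$, some $\alpha'\in[\alpha,1]$ has*
$$\mathbf R_{\alpha'}(\mathbf A(\mathbf S),\mathcal E)-T_{\alpha'}(F_{\mathbf S})\ge c\min\{M,\ \epsilon(\alpha)+\beta\}.$$
*If $L(\alpha)$ is replaced by zero, one can take $\alpha'=\alpha$.*

Thus, after truncation at $M$ and up to constants, (4) gives the smallest possible error term at a fixed level. With $\alpha_0=1$ it gives the smallest nonincreasing error function that is valid at all levels together.

**The Method.** A tail mean is a minimum, over thresholds $t$, of expressions involving the hinge function $(x-t)_+/\alpha$. The minimizing threshold for the training errors is not a stable function of the data. The hinge also magnifies the stability parameter by $1/\alpha$.

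We deal with the first difficulty by expanding all hinges in ramps and tents whose knots are order statistics of a double sample. These knots are stable. For the second we extend the fixed point argument of [6] to functions with a small, data-dependent support. The extension admits a weight, which keeps the iterated logarithm out of the sampling term. It also shows that the minimizing threshold cannot lie far below the corresponding quantile of the double sample.

**Outline of the Paper.** Section 2 fixes notation. Section 3 proves a two-sided prediction bound for the tail means of a stable estimator, and section 4 deduces Theorem 1. Section 5 discusses related work. Section 6 proves Theorem 2.

## 2 Definitions and Notation

**Conventions.** As in [1], algorithms are symmetric, and the sets and functions we use are assumed measurable. Empty samples are allowed in (1) and (2). The letters $K$ and $c$ denote positive universal constants, which may change from line to line. A function on a product space is *$\gamma$-Lipschitz* if it is so for the Hamming distance $d$. Order statistics of finitely many $\gamma$-Lipschitz functions are $\gamma$-Lipschitz.

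**Tail Means.** For a bounded random variable $Y$ with law $\mu$, define
$$T_\alpha(Y)=T_\alpha(\mu)=\max\{E[bY]/\alpha:\ 0\le b\le1,\ Eb=\alpha\},$$
where $b$ ranges over random variables. Thus $T_\alpha$ is subadditive. It is at least the conditional mean on any event of probability $\alpha$, and $T_\alpha(Y)\le\alpha^{-1/q}\|Y\|_q$ for $q\ge1$. For $\mu$ on $[0,M]$ we use the standard identities below, the first of which is the formula of Rockafellar and Uryasev [9]:
$$T_\alpha(\mu)=\min_{t\in\mathbb R}\Big(t+\frac1\alpha E(Y-t)_+\Big)=\int_0^M\min\Big\{1,\frac{\mu[t,M]}\alpha\Big\}\,dt, \tag{5}$$
$$E(Y-t)_+=\sup_{0<\alpha\le1}\alpha\,(T_\alpha(\mu)-t). \tag{6}$$

**Double Samples.** The cube $Q=\{-1,1\}^n$ carries the uniform distribution. There are $2n$ *points* $x=(i,s)$, with $1\le i\le n$ and $s=\pm1$. The two points with first coordinate $i$ form the $i$-th *pair*. Given $\sigma\in Q$, we call $(i,\sigma_i)$ a *training point* and $(i,-\sigma_i)$ a *ghost point*. Put $e_x(\sigma)=-1$ for training points and $e_x(\sigma)=1$ for ghost points.

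## 3 Estimator Prediction Bounds

This section proves the following result.

**Theorem 3** *Let $P$ be a distribution on a space $X$, and let $0<\gamma\le M$. Let $f:X^n\times X\to[0,M]$ be $\gamma$-Lipschitz in its first argument. For $W\sim P^n$, let $F$ be the empirical distribution of $f(W,W_1),\dots,f(W,W_n)$, and let $G$ be the image of $P$ under $f(W,\cdot)$. Fix $\alpha_0\in(0,1]$ and $p\ge1$. With probability at least $1-32e^{-p}$, for all $\alpha\in(0,1]$,*
$$|T_\alpha(G)-T_\alpha(F)|\le K\gamma\Big(p+\min\Big\{\ln\Big(1+\Big|\ln\frac\alpha{\alpha_0}\Big|\Big),\ln\frac M\gamma\Big\}\Big)+KM\sqrt{\frac p{\alpha n}}. \tag{7}$$

### 3.1 An Exponential Inequality

The idea of reading a product as the probability of a fixed point comes from [6]. There the sensitivities are uniformly of order $1/n$, and fixed points are counted by a second moment calculation. Below they may depend on $\sigma$, in the manner of Hajłasz's metric gradients [10], and we count by a uniqueness argument.

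**Lemma 4** *Let $\Omega\subseteq Q$, $w_i:\Omega\to[-1/2,1/2]$ and $a_i:\Omega\to[0,\infty)$, with $\sum_{i=1}^na_i\le1/60$. Suppose that*
$$w_i(\sigma)+w_i(\sigma')\le d(\sigma,\sigma')\,\big(a_i(\sigma)+a_i(\sigma')\big) \tag{8}$$
*whenever $\sigma,\sigma'\in\Omega$ and $\sigma_i\ne\sigma_i'$. Let $\psi:Q\to[0,\infty)$ be $\Lambda$-Lipschitz, with $\Lambda\sum_i|w_i|\le\psi/4$ on $\Omega$. Then*
$$E\Big[1_\Omega\,\psi\exp\Big(\sum_iw_i-\sum_iw_i^2\Big)\Big]\le2E\psi .$$
*The choice $\psi=1$, $\Lambda=0$ is always allowed.*

**Proof.** Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. For $\sigma\in\Omega$ put $\mu_i(\sigma)=w_i(\sigma)-\sigma_iU_i$. Call $\sigma$ *fixed* if all $\mu_i(\sigma)$ are positive. This has probability $2^{-n}\prod_i(1+w_i(\sigma))$. Call a fixed $\sigma$ *safe* if, for every $k\ge1$, fewer than $k$ indices satisfy $\mu_i(\sigma)\le2ka_i(\sigma)$.

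At most one $\sigma$ is safe. Indeed, let $\sigma,\sigma'$ be fixed and at distance $d\ge1$. At every index where they differ,
$$\mu_i(\sigma)+\mu_i(\sigma')=w_i(\sigma)+w_i(\sigma').$$
By (8), either $\mu_i(\sigma)\le da_i(\sigma)$ or $\mu_i(\sigma')\le da_i(\sigma')$. One of these alternatives occurs at least $k=\lceil d/2\rceil$ times, and the corresponding element of $\Omega$ is not safe.

Now condition on a given $\sigma$ being fixed. The $\mu_i(\sigma)$ are then independent and uniform on $(0,1+w_i(\sigma)]$. The event $\mu_i(\sigma)\le2ka_i(\sigma)$ has probability at most $4ka_i(\sigma)$. So $\sigma$ fails to be safe with probability at most
$$\sum_{k\ge1}\frac{(4k/60)^k}{k!}\le\sum_{k\ge1}\Big(\frac e{15}\Big)^k<\frac14 .$$

Put $\sigma^0_i=-\operatorname{sign}U_i$. Under the same conditioning, $\sigma^0_i\ne\sigma_i$ has probability at most $|w_i(\sigma)|$. Therefore
$$E\big[\psi(\sigma^0)1\{\sigma\text{ safe}\}\mid\sigma\text{ fixed}\big]\ge\tfrac34\psi(\sigma)-\Lambda\sum_i|w_i(\sigma)|\ge\tfrac12\psi(\sigma).$$
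Multiply by the probability that $\sigma$ is fixed and sum over $\Omega$. At most one $\sigma$ is safe, and the unconditional law of $\sigma^0$ is uniform. Hence
$$E\Big[1_\Omega\,\psi\prod_i(1+w_i)\Big]\le2E\psi .$$
Finally, $1+w\ge e^{w-w^2}$ for $|w|\le1/2$. ∎

**Lemma 5** *Let $\Lambda>0$ and $\nu,p\ge1$. Let $\psi$, and $g_x$ for each point $x$, be $\Lambda$-Lipschitz functions on $Q$ with $0\le g_x\le\psi$. Suppose that at each $\sigma$ at most $\nu$ of the $g_x(\sigma)$ are nonzero. Put*
$$\xi=\frac{|\sum_xe_xg_x|}{120\nu\Lambda+2\psi\sqrt{\nu/p}}-p .$$
*Then $Ee^\xi\le4$ and $E[\psi e^\xi]\le4E\psi$.*

**Proof.** If $\nu\le p$, then $|\sum_xe_xg_x|\le\nu\psi$ gives $\xi\le0$. So let $\nu>p$, and put
$$a=120\nu\Lambda,\qquad b=2\sqrt{\nu/p},\qquad h_x=\frac{g_x}{a+b\psi}.$$
Then $0\le h_x\le1/b\le1/2$. With primes denoting values at $\sigma'$,
$$|h_x-h_x'|\le\frac{|g_x-g_x'|+bh_x'|\psi-\psi'|}{a+b\psi}\le\frac{d(\sigma,\sigma')}{60\nu}.$$
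The left side vanishes unless $g_x$ or $g_x'$ is positive.

Let $w_i$ be the sum of $e_xh_x$ over the $i$-th pair. Let $a_i$ be the number of points of that pair with $g_x>0$, divided by $60\nu$. If $\sigma_i\ne\sigma_i'$, both signs $e_x$ in the pair are reversed, so (8) holds for $w$ and for $-w$. Moreover
$$|w_i|\le\frac12,\qquad\sum_ia_i\le\frac1{60},\qquad\sum_iw_i^2\le\frac\nu{b^2}\le p,\qquad\Lambda\sum_i|w_i|\le\frac{\Lambda\nu\psi}a\le\frac\psi4 .$$
Apply Lemma 4 with $\Omega=Q$ to $w$ and $-w$ and add the results, once with weight $1$ and once with weight $\psi$. ∎

### 3.2 Hinge Functions

In this and the next subsection we are given a $\gamma$-Lipschitz function $f_x:Q\to[0,M]$ for each point $x$, where $0<\gamma\le M$. Let $t_1\ge\dots\ge t_{2n}$ be their order statistics, and set $t_r=0$ for $r>2n$. Let $N^-(t)$ and $N^+(t)$ count the training and the ghost points with $f_x\ge t$, and put $N=N^-+N^+$. For $t\in[0,M]$ define
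$$H(t)=\sum_xe_x(f_x-t)_+=\int_t^M\big(N^+(u)-N^-(u)\big)\,du .$$
All these quantities depend on $\sigma$. Fix $p\ge1$ and an integer $j_0$. For integers $j\ge0$ put
$$\rho_j=2^{j+1},\qquad\lambda_j=\min\Big\{\ln(1+|j-j_0|),\ln\frac M\gamma\Big\},\qquad\Delta_j=\gamma(p+\lambda_j)+M\sqrt{p/\rho_j}.$$

**Proposition 6** *With probability at least $1-e^{-p}$, for all $j\ge0$,*
$$\sup_{t_{\rho_j}\le t\le M}|H(t)|\le K\rho_j\Delta_j .$$

**Proof.** We attach a family of functions, called *cells*, to each block of ranks $[\rho_j/2,\rho_j]$.

*Ramps.* The block has one cell of depth $0$. With $u=t_{\rho_j}$ and $w=t_{\rho_j/2}$, it is given by
$$g_x=(f_x-u)_+-(f_x-w)_+,\qquad\psi=w-u .$$

*Tents.* For $1\le k\le j$, divide the block into $2^{k-1}$ intervals of length $2^{-k}\rho_j$. Each such interval $[r,r']$ gives a cell of depth $k$. Put $u=t_{r'}$, $v=t_{(r+r')/2}$ and $w=t_r$, and write $v=\theta u+(1-\theta)w$ with $\theta\in[0,1]$. Define
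$$g_x=\theta(f_x-u)_++(1-\theta)(f_x-w)_+-(f_x-v)_+,\qquad\psi=w-u .$$

*Every cell satisfies Lemma 5 with $\Lambda=2\gamma$ and $\nu=2^{-k}\rho_j$.* A ramp vanishes unless $f_x>u$, and a tent vanishes unless $u<f_x<w$. This gives the bound on the support. Clearly $\psi$ is $2\gamma$-Lipschitz. Let $z$ be the median of $f_x,u,w$, which is $\gamma$-Lipschitz. A ramp equals $z-u$. A tent equals
$$\frac{y_1y_2}{y_1+y_2+y_3},\qquad y_1=\min(z,v)-u,\quad y_2=w-\max(z,v),\quad y_3=|z-v|,$$
with $0/0=0$. On the positive orthant the absolute values of the three partial derivatives of this expression sum to at most $1$. Each $y_i$ is $2\gamma$-Lipschitz. So in both cases $g_x$ is $2\gamma$-Lipschitz and lies in $[0,\psi]$.

*A simultaneous bound for the cells.* Let $\xi$ be the variable of Lemma 5 for each cell, and put
$$V=\sum_{\text{cells}}\Big(\frac{4^{-k}}{(1+|j-j_0|)^2}+\frac{2^{-k}\psi}M\Big)e^\xi .$$
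Each block has at most $2^k$ cells of depth $k$, and $\sum_j(1+|j-j_0|)^{-2}\le3$. For fixed $k$, the widths $\psi$ of the cells in all blocks sum to at most $M$, because their rank intervals do not overlap. Lemma 5 therefore gives $EV\le4(2\cdot3+2)=32$.

With probability at least $1-e^{-p}$ we have $V\le32e^p$. On this event every cell with $\psi>0$ satisfies
$$\xi+p\le K\big(p+k+\min\{\ln(1+|j-j_0|),\ \ln(M/\psi)\}\big).$$
If $\psi\ge\gamma$, this gives $\xi+p\le K(p+k+\lambda_j)$. Since $\psi\ln(M/\psi)\le M$, it also gives $\psi(\xi+p)\le KM(p+k)$. By the definition of $\xi$,
$$\Big|\sum_xe_xg_x\Big|\le K(k+1)\big(\nu\gamma(p+\lambda_j)+M\sqrt{\nu p}\big)\le K(k+1)2^{-k/2}\rho_j\Delta_j . \tag{9}$$
If $\psi<\gamma$, the left side is at most $\nu\gamma$, so (9) holds in this case too.

*Summation.* The sum $\sum_xe_xg_x$ equals $H(u)-H(w)$ for a ramp. For a tent it equals $\theta H(u)+(1-\theta)H(w)-H(v)$. For $i\le j$ we have $\lambda_i\le\lambda_j+j-i$, and hence
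$$\rho_i\Delta_i\le(1+j-i)2^{-(j-i)/2}\rho_j\Delta_j .$$
Since $H(t_1)=0$, summing the ramps bounds $|H(t_r)|$ by $K\rho_j\Delta_j$ at the endpoints $r$ of all blocks $i\le j$.

Within block $i$, insert the midpoints one depth at a time. By (9), depth $k$ increases the maximum of $|H(t_r)|$ by at most $K(k+1)2^{-k/2}\rho_i\Delta_i$. These increments are summable in $k$, and every rank in the block is eventually inserted. The claimed bound thus holds at all $t_r$ with $r\le\rho_j$. The function $H$ is affine between consecutive $t_r$ and vanishes above $t_1$, so the bound holds throughout. ∎

### 3.3 Comparison of Quantiles

We next show that a threshold exceeded by many points is nearly exceeded by a fixed proportion of training points.

**Lemma 7** *Let $\theta:Q\to\mathbb R$ be $\gamma$-Lipschitz and let $y>0$. Then*
$$\Pr\big\{N(\theta)\ge\max\{20y,\ 4N^-(\theta-960\gamma y)\}\big\}\le2e^{-y}.$$

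**Proof.** Let $\Omega$ be this event, and put $h=480\gamma y$. On $\Omega$ define
$$u_x=\frac{4y\,1\{f_x\ge\theta-h\}}{N(\theta-h)},\qquad v_x=\frac{4y\,1\{f_x\ge\theta-2h\}}{N(\theta)} .$$
Take $\sigma,\sigma'\in\Omega$ at distance $d$. The functions $f_x-\theta$ are $2\gamma$-Lipschitz.

Suppose first that $2\gamma d\le h$. Then $u_x(\sigma)>0$ implies $v_x(\sigma')>0$. Also, the value of $N(\theta)$ at $\sigma'$ is at most the value of $N(\theta-h)$ at $\sigma$. Thus $u_x(\sigma)\le v_x(\sigma')$. It follows that
$$u_x(\sigma)-v_x(\sigma')\le\frac{2\gamma d}h\,u_x(\sigma), \tag{10}$$
and (10) is trivially true when $2\gamma d>h$.

Let $x$ be the ghost point and $x'$ the training point of the $i$-th pair. Set $w_i=u_x-v_{x'}$ and $a_i=2\gamma u_x/h$. When $\sigma_i\ne\sigma_i'$ the two points exchange roles, so two applications of (10) give (8). Also $\sum_ia_i\le8\gamma y/h=1/60$.

On $\Omega$ we have
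$$N^-(\theta-h)\le N^-(\theta-2h)\le N(\theta)/4\le N(\theta-h)/4 .$$
So the sum of $u_x$ over the ghost points lies in $[3y,4y]$, and the sum of $v_x$ over the training points is at most $y$. Consequently $\sum_iw_i\ge2y$ and $\sum_i|w_i|\le5y$. Since $|w_i|\le4y/N(\theta)\le1/5$, we get $\sum_iw_i^2\le y$. Lemma 4 with $\psi=1$ now yields $e^y\Pr(\Omega)\le2$. ∎

The set $\{t\in[0,t_{\rho_j}]:N^-(t)\le\rho_j/4\}$ is empty or an interval with right endpoint $t_{\rho_j}$. Denote its length by $\ell_j$.

**Proposition 8** *With probability at least $1-7e^{-p}$, we have $\ell_j\le K\Delta_j$ for all $j\ge0$.*

**Proof.** If $\rho_j>2n$, then $\ell_j=0$. If $\rho_j\le100p$, then $\ell_j\le M\le10\Delta_j$. We consider only the remaining $j$. For these, $N(t)\ge\rho_j$ whenever $t\le t_{\rho_j}$.

First apply Lemma 7 with $\theta=t_{\rho_j}$ and $y_j=p+2\ln(1+|j-j_0|)$. Outside an event of probability at most $\sum_j2e^{-y_j}\le6e^{-p}$,
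$$\ell_j\le960\gamma y_j\qquad\text{whenever }20y_j\le\rho_j . \tag{11}$$

Next apply it with constant thresholds. For integers $y\ge1$, let $V_y$ be the Lebesgue measure of
$$\big\{t\in[0,M]:N(t)\ge\max\{20y,\ 4N^-(t-960\gamma y)\}\big\}.$$
By Fubini's theorem $EV_y\le2Me^{-y}$, so $E\sum_ye^{y/2}V_y\le4M$. If $20y\le\rho_j$, the displayed set contains every $t$ with $t_{\rho_j}-\ell_j+960\gamma y<t\le t_{\rho_j}$. Markov's inequality shows that, outside an event of probability at most $e^{-p}$,
$$\ell_j\le960\gamma y+4Me^{p-y/2}\qquad\text{for all integers }1\le y\le\rho_j/20 . \tag{12}$$

Assume (11) and (12). Put $y'=\lceil2p+2\ln(M/\gamma)\rceil$ and $y^*=\min\{y_j,y'\}$, so that $y^*\le K(p+\lambda_j)$.

If $20y^*\le\rho_j$, then either (11), or (12) with $y=y'$, gives $\ell_j\le964\gamma y^*$.

Otherwise use (12) with $y=\lfloor\rho_j/20\rfloor<y^*$. As $\rho_j>100p\ge100$, we have $y\ge\rho_j/25$ and $y/2-p\ge\rho_j/100$. Hence
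$$\ell_j\le960\gamma y^*+4Me^{-\rho_j/100}\le K\Delta_j .$$
∎

### 3.4 Proof of Theorem 3

Draw an independent $Z_x\sim P$ for each of the $2n$ points, and an independent uniform $\sigma\in Q$. Put $W=(Z_{(i,\sigma_i)})_{i\le n}$ and $f_x(\sigma)=f(W,Z_x)$. Conditionally on the $Z_x$ we are in the setting of section 3.2. The training values have empirical distribution $F$. Let $F'$ be that of the ghost values.

**Comparison of $F$ with $F'$.** Define the integer $j(\alpha)$ by $4\alpha n\le2^{j(\alpha)+1}<8\alpha n$, and take $j_0=j(\alpha_0)$. Assume the conclusions of Propositions 6 and 8. For $\alpha n<1$ a bound of the form (7) is trivial. So let $\kappa=\alpha n\ge1$ and $j=j(\alpha)$. By (5),
$$\kappa\,\big(T_\alpha(F')-T_\alpha(F)\big)=\int_0^M\big(\min\{\kappa,N^+(t)\}-\min\{\kappa,N^-(t)\}\big)\,dt .$$
The integrand is at most $\kappa$, and it is nonpositive where $N^-(t)>\kappa$. Since $\kappa\le\rho_j/4$, the integral over $[0,t_{\rho_j}]$ is at most $\kappa\ell_j$.

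Let $t^*=\inf\{t\ge t_{\rho_j}:N^-(t)\le\kappa\}$. The integrand is nonpositive between $t_{\rho_j}$ and $t^*$, and at most $N^+-N^-$ above $t^*$. Therefore
$$T_\alpha(F')-T_\alpha(F)\le\ell_j+H(t^*)/\kappa\le K\Delta_j .$$
Because $|j-j_0|\le1+|\log_2(\alpha/\alpha_0)|$, this is bounded by the right side of (7).

The same argument, applied to the functions $\tilde f_{(i,s)}=f_{(i,-s)}$, bounds the opposite difference. Thus (7) holds for all $\alpha$, with $F'$ in place of $G$, with probability at least $1-16e^{-p}$.

**Comparison of $F'$ with $G$.** Given $W$, the ghost values are independent with law $G$. For $a,b\ge0$,
$$|\min\{1,a/\alpha\}-\min\{1,b/\alpha\}|\le2|\sqrt a-\sqrt b|/\sqrt\alpha .$$
So (5) gives
$$\sup_\alpha\sqrt\alpha\,|T_\alpha(F')-T_\alpha(G)|\le2\int_0^M\Big|\sqrt{F'[t,M]}-\sqrt{G[t,M]}\Big|\,dt .$$
If $\hat q$ is the frequency of an event of probability $q>0$ in $n$ independent trials, then $E|\sqrt{\hat q}-\sqrt q|\le E|\hat q-q|/\sqrt q\le n^{-1/2}$. For $q=0$ the left side is zero. Hence, given any $W$, the supremum is at most $4M/\sqrt n$ with probability at least $1/2$.

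Increase $K$ by $4$. If (7) then fails for a given $W$, the earlier comparison of $F$ with $F'$ fails with conditional probability at least $1/2$. So (7) fails with probability at most $32e^{-p}$. ∎

## 4 Tail Transfer Risk Bounds for Meta-Algorithms

**Proof of Theorem 1.** Apply Theorem 3 with $P=\mathbf D_{\mathcal E}$ and $f(\mathbf S,S)=l_{emp}(\mathbf A(\mathbf S),S)$. A replacement consists of a deletion and an insertion, so (1) allows $\gamma=\min\{2\beta',M\}$. Take $p=\ln(32/\delta)$. With probability at least $1-\delta$,
$$|T_\alpha(G_{\mathbf S})-T_\alpha(F_{\mathbf S})|\le K\epsilon(\alpha)\qquad\text{for all }\alpha, \tag{13}$$
where $G_{\mathbf S}$ is the law of $l_{emp}(\mathbf A(\mathbf S),S)$ for a fresh $S\sim\mathbf D_{\mathcal E}$.

Fix $\mathbf S$ and write $A=\mathbf A(\mathbf S)$. For $S=(z_1,\dots,z_m)\sim D^m$, let $S^{(i)}$ be obtained by replacing $z_i$ with an independent copy. By (2),
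$$r(A,D)=\frac1m\sum_iE\,l(A(S^{(i)}),z_i)\le E_{S\sim D^m}\,l_{emp}(A,S)+2\beta .$$
Jensen's inequality gives, for every $t$,
$$E_{D\sim\mathcal E}\,(r(A,D)-2\beta-t)_+\le E_{S\sim\mathbf D_{\mathcal E}}\,(l_{emp}(A,S)-t)_+ .$$
By (5), $\mathbf R_\alpha(A,\mathcal E)\le T_\alpha(G_{\mathbf S})+2\beta$. Together with (13) this is (4). ∎

Since all levels are covered at once, the criterion of performance may be selected after the meta-sample has been seen.

**Corollary 9** *Under the hypotheses of Theorem 1, with $\alpha_0=1$, the following statements hold together with probability at least $1-\delta$. Here $A=\mathbf A(\mathbf S)$.*

*1. For every nondecreasing, convex, 1-Lipschitz function $\phi$ on $[0,M]$,*
$$E_{D\sim\mathcal E}\,\phi(r(A,D))\le\frac1n\sum_{i=1}^n\phi(l_{emp}(A,S_i))+K\Big(\beta'\ln\frac e\delta+M\sqrt{\frac{\ln(e/\delta)}n}\Big)+2\beta .$$

*2. Let $Y=E_{z\sim D}\,l(A(S),z)$ be the risk of the hypothesis actually learned, where $D\sim\mathcal E$ and $S\sim D^m$. For all $\alpha\in(0,1]$,*
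$$T_\alpha(Y)\le T_\alpha(F_{\mathbf S})+K\Big(\epsilon(\alpha)+\beta\ln\frac e\alpha+M\sqrt{\frac{\ln(e/\alpha)}m}\Big).$$

**Proof.** 1. Since $\alpha L(\alpha)\le1$, we have $\alpha\epsilon(\alpha)\le2\epsilon(1)$. Multiplying (4) by $\alpha$ and using (6) proves the claim for every hinge $(x-t)_+$. Any admissible $\phi$ is a constant plus a mixture of hinges with total weight at most $1$.

2. Corollary 1 of [6] states the following. If replacing one of $m$ independent, identically distributed examples changes a $[0,M]$-valued loss by at most $\gamma$, then for $q\ge2$ the difference between risk and empirical risk has $L_q$ norm at most $33q\gamma+M\sqrt{2q/m}$. Apply this conditionally on $D$, with $\gamma=2\beta$ and $q=\ln(e^2/\alpha)$. Since $\alpha^{-1/q}\le e$, subadditivity gives
$$T_\alpha(Y)\le T_\alpha(G_{\mathbf S})+e\,\|Y-l_{emp}(A,S)\|_q .$$
Now use (13). ∎

The first statement shows that this whole class of convex criteria generalizes at the rate (3) of the mean alone.

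As an example, consider CP-Regression from section 6 of [1], with mixture parameter $\mu$, regularization parameter $\lambda$ and $n\ge2$. It satisfies (1) with $\beta'=4\mu/(\lambda(n-1))$ ([1], Corollary 10). Comparison with the zero hypothesis shows that its training errors are at most $1$. The proof of Theorem 1 uses $M$ only as a bound on $l_{emp}$, so the error in (4) is at most
$$K\Big(\frac\mu{\lambda n}\Big(\ln\frac e\delta+\ln\ln\frac e\alpha\Big)+\sqrt{\frac{\ln(e/\delta)}{\alpha n}}\Big)+2\beta,$$
where $\beta$ is the stability parameter of the underlying ridge regression.

## 5 Comparison to Other Results

### 5.1 Comparison to Stability Bounds for the Mean

The strongest general bounds we know are those of [6] and [7]. They can be applied to a tail mean through (5). Even for one fixed threshold, however, the function $(l_{emp}-t)_+/\alpha$ has stability parameter $\beta'/\alpha$. The resulting term is $\beta'\ln(e/\delta)/\alpha$, before any allowance for the choice of threshold or level. The variance-dependent bound of [7] improves the sampling term but leaves this term unchanged.

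For example, let $\beta'=n^{-a}$ with $0<a<1$, and keep $M$ and $\delta$ fixed. The term $\beta'/\alpha$ tends to zero only if $\alpha n^a\to\infty$. Our $\epsilon(\alpha)$ tends to zero whenever $\alpha n\to\infty$, which is necessary even for an algorithm that ignores its data. At $\alpha=1$ we claim no improvement over [6] and [7], where the constants are better.

Later stability analyses of meta-learning, such as [11], [12] and [13], treat support/query training, particular optimization methods or other notions of stability. They concern the mean over tasks.

### 5.2 Comparison to Bounds for Tail Risks

For a fixed distribution, concentration of the empirical tail mean is studied in [14]. There are PAC-Bayesian bounds [15] and uniform bounds over hypothesis classes [16]. These involve a divergence or a capacity, whereas Theorem 1 assumes only stability. Tail risk as an objective for meta-learning is investigated in [17].

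One can also bound a difference of tail means by $1/\alpha$ times a Wasserstein distance, as in [18]. That distance dominates the difference of the means, so in the worst case this route again costs at least a multiple of $\beta'/\alpha$.

Comparisons of training and test quantiles with a horizontal tolerance appear in predictive inference under stability ([19], [20]). Lemma 7 is in this spirit. It compares tail masses up to a constant factor, with a tolerance that does not depend on how small those masses are.

## 6 A Meta-Algorithm Attaining the Bound

### 6.1 Construction

The use of one extreme feature to force a large generalization error appears in Dewasurendra [8]. We run independent selections of this kind on sets of tasks with geometrically decreasing probabilities. The computation is exact for every $n$, thanks to a classical invariance of the Poisson process with exponential intensity (see [21]).

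**Proposition 10** *Let $\alpha\in(0,1]$, and let $J$ be a positive integer such that $J=1$ or $100^J\alpha\le1$. Let $h>0$ satisfy $Jh\beta'\le M$. There are an environment and a meta-algorithm satisfying (1), and (2) with $\beta=0$, such that with probability at least $\frac18\min\{1,Je^{-h}\}$,*
$$\mathbf R_{\alpha'}(\mathbf A(\mathbf S),\mathcal E)-T_{\alpha'}(F_{\mathbf S})\ge\beta'h/10$$
*for some $\alpha'\in\{\alpha,100\alpha,\dots,100^{J-1}\alpha\}$.*

**Proof.** By scaling we may take $\beta'=1$.

*The environment.* A data point is $z=(k,b)$, with a label $k\in\{0,\dots,J\}$ and bits $b\in\{0,1\}^{\mathbb N}$. Under $P$, the label $k\ge1$ has probability $\pi_k=100^{J-k}\alpha$, and the label $0$ has the remaining probability. The bits are fair and independent of each other and of the label. The environment draws $z\sim P$ and returns the point mass at $z$.

*The meta-algorithm.* For each $k\ge1$, let $\tau_{k1}>\tau_{k2}>\dots$ be the points of an independent Poisson process on $\mathbb R$ with intensity $e^{-t}dt$. We shall fix these numbers at the end. Given finitely many points $z_i=(k_i,b_i)$, define the scores
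$$s_{kj}=\tau_{kj}+\sum_{i:\,k_i=k}b_{ij}.$$
Put $g(0,b)=0$ and, with $\sup\emptyset=-\infty$,
$$g(k,b)=(k-1)h+\min\Big\{h,\ \sup_js_{kj}-\sup_{j:\,b_j=1}s_{kj}\Big\}\qquad(k\ge1).$$
Then $0\le g\le Jh\le M$. Adding a point $z_i$ raises each finite supremum by an amount in $[0,1]$, so it changes $g$ by at most $1$.

The meta-algorithm reads a constant sample $S_i=(z_i,\dots,z_i)$ as the point $z_i$ and ignores all other samples. It returns the constant algorithm with output $g$, and the loss is $l(g,z)=g(z)$. This rule is symmetric and satisfies (1), and (2) with $\beta=0$. The risk on the task concentrated at $z$ is $g(z)$, and the training errors are the $g(z_i)$.

*The law of the scores.* Condition on the labels of the $n$ training tasks, and let $I=\{i:k_i=k\}$. By the marking and mapping theorems, the points $(s_{kj},(b_{ij})_{i\in I})$ form a Poisson process. Its intensity at $(s,(u_i)_{i\in I})$ is
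$$e^{-s}ds\prod_{i\in I}\frac{e^{u_i}}2=\Big(\frac{1+e}2\Big)^{|I|}e^{-s}ds\prod_{i\in I}\frac{e^{u_i}}{1+e}.$$
Hence the training bits at the index with the highest score are independent of the ordered scores. Each of them is zero with probability $1/(1+e)$.

The gap between the two highest scores is exponential with mean $1$, because the ratio of the first two arrival times of a homogeneous Poisson process is uniform. This law does not depend on $I$. So the $J$ gaps are independent of each other, of the training labels, and of the training bits at the leading indices.

*The error.* Some gap is at least $h$ with probability
$$1-(1-e^{-h})^J\ge\tfrac12\min\{1,Je^{-h}\}.$$
Condition on the gaps, and let $k$ be the first label with such a gap. If $j^*$ is its leading index, then
$$g(k,b)=(k-1)h+h\,1\{b_{j^*}=0\}.$$
The bits of a future task are fair, so $\mathbf R_{\pi_k}\ge(k-1)h+h/2$. On the other hand, (5) gives
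$$T_{\pi_k}(F_{\mathbf S})\le(k-1)h+B,\qquad B=\frac1{n\pi_k}\sum_{i=1}^n\big(g(z_i)-(k-1)h\big)_+ .$$
Labels below $k$ contribute nothing to $B$. The label $k+r$ has probability $100^{-r}\pi_k$ and excess at most $(r+1)h$. The conditional expectation of $B$ is therefore at most
$$h\Big(\frac1{1+e}+\sum_{r\ge1}(r+1)100^{-r}\Big)<0.3h .$$
By Markov's inequality, $B\le0.4h$ with conditional probability at least $1/4$. In that case $\mathbf R_{\pi_k}-T_{\pi_k}(F_{\mathbf S})\ge h/10$.

This proves the probability bound on average over the $\tau_{kj}$. It therefore holds for some fixed choice of them. ∎

### 6.2 Proof of Theorem 2

It suffices to attain each of the four summands of $\epsilon(\alpha)+\beta$, truncated at $M$, up to a constant. We then choose the example belonging to the largest one. Only the second example below needs $\alpha'\ne\alpha$.

**The confidence term.** Use Proposition 10 with $J=1$ and $h=\min\{\ln(1/(8\delta)),M/\beta'\}$. With probability at least $\delta$, the error at level $\alpha$ is at least $c\min\{M,\beta'\ln(e/\delta)\}$.

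**The iterated logarithm.** Use Proposition 10 with
$$J=\min\Big\{\max\{1,\lfloor\log_{100}(1/\alpha)\rfloor\},\ \big\lfloor\sqrt{M/\beta'}\big\rfloor\Big\},\qquad h=\ln(2J).$$
Then $Jh\le J^2\le M/\beta'$ and $h\ge cL(\alpha)$. With probability at least $1/16$, the error at some level in $[\alpha,1]$ is at least $c\beta'L(\alpha)$.

**The sampling term.** Let the tasks be point masses, and let the learner always return one fixed hypothesis. Let its loss be $M$ on a fraction $q=\alpha/2$ of the tasks and $0$ on the rest. If $\hat q$ is the corresponding fraction in the meta-sample, the error at level $\alpha$ is at least $\frac M2(1-\hat q/q)$.

Put $y=\ln(1/\delta)\ge27$. If $qn\le4y/9$, then $\hat q=0$ with probability $(1-q)^n\ge e^{-2qn}\ge\delta$, and the error is $M/2$. Otherwise we use the reverse Chernoff bound of Klein and Young [22]: if $q,\eta\in(0,1/2]$ and $\eta^2qn\ge3$, then
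$$\Pr\{\hat q\le(1-\eta)q\}\ge e^{-9\eta^2qn}.$$
Taking $\eta^2=y/(9qn)$ gives an error of at least $cM\sqrt{\ln(e/\delta)/(\alpha n)}$ with probability at least $\delta$.

**The term $\beta$.** Let the environment consist of a single task, uniform on $[0,1]$. Let $\mathbf A$ always return the algorithm whose hypothesis has loss $0$ on its training points and loss $\beta$ elsewhere. Conditions (1) and (2) hold. All training errors vanish, while $\mathbf R_\alpha=\beta$. ∎

## 7 Conclusion

The two stability conditions of [1] control the risk on every hardest fraction of an environment, and Theorems 1 and 2 determine the worst-case error up to constants. Two questions remain.

1. The constant $K$ produced by our proof is large. Numerical certificates would need a more economical argument.

2. For the mean, [7] replaces the range $M$ in the leading sampling term by a standard deviation. We do not know whether a tail variance can be used in the same way at all levels simultaneously, at optimal cost.
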